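# Online PCA for Contaminated Data: A Margin Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PCA on a stream that mixes authentic samples from a $d$-dimensional subspace with outliers. Following Feng, Xu, Mannor and Yan, we require only that every outlier make at least a fixed angle with the subspace. We prove that under this condition the subspace can be recovered exactly in polynomial time, for every outlier fraction below 50%. For any larger constant fraction below 100%, it appears in a short list. The authentic samples may follow any distribution in general position, and no initial estimate is needed. The algorithm makes one pass over $\mathrm{poly}(d)$ samples and stores $\tilde O(pd+d^4)$ numbers in ambient dimension $p$. We also prove a guarantee for small noise and a deterministic guarantee for worst-case data. The proofs charge the cost of rejecting samples to the von Neumann entropy of the covariance matrix, which is logarithmic in the dimension.

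## 1 Introduction

This paper asks whether a principal subspace can be recovered exactly and efficiently when a constant fraction of the data are outliers and the distribution of the remaining data is unknown.

Feng, Xu, Mannor and Yan [1] proposed an online approach to contaminated data, in which each arriving sample is admitted or rejected at random. Their goal was a 50% breakdown point with storage independent of the length of the stream. Their model contains an unusual ingredient: an outlier is *defined* as a unit vector whose squared projection on the true subspace is at most $\Gamma_o$. We call this the margin condition. Their guarantees also assume a spherically symmetric, light-tailed signal and a good initial estimate.

The margin does not make the problem obviously easy. It is measured from an unknown subspace, so it cannot be tested on a single sample. The outliers may form other subspaces, and the authentic samples may be clustered, nearly sparse or badly conditioned. Guessing $d$ authentic samples works, but takes time exponential in $d$.

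We show that a constant margin makes the problem tractable. In the noiseless case, the only other assumption is that the authentic samples are in general position within their subspace. Our algorithm keeps the random admission step of [1], but uses it differently. It does not steer towards a current estimate. It finds a quadratic form that varies too much on the admitted samples, and tilts the admission probability along that form with a random sign. When no such form remains, the admitted samples are, with constant probability, almost all authentic. The main point of the proof is that an inverse-polynomial fraction of the stream is still being admitted at that time.

To our knowledge, no polynomial-time algorithm was previously known under these assumptions, even offline.

## 2 Related Work

**Robust PCA.** HR-PCA [2] retains a positive share of the signal variance for any outlier fraction below 50%, assuming a spherically symmetric signal. Diakonikolas et al. [3] give a streaming algorithm for the top component of sub-Gaussian data with a small outlier fraction. These guarantees are approximate, even without noise.

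**Exact recovery.** Outlier Pursuit [4] and the efficient estimators in [5] allow adversarial outliers, but only a fraction $O(1/d)$ of them. RANSAC [6] allows any fraction $\lambda$ and needs about $(1-\lambda)^{-d}$ trials. Hardt and Moitra [7] succeed when the outliers are generic and the authentic fraction exceeds $d/p$; see [8] for Tyler's estimator. For randomly perturbed data this improves to $(d/p)^\ell$ for any constant $\ell$ [9]. For a hyperplane these thresholds again allow only a fraction $O(1/d)$ of outliers. On worst-case data, bicriteria approximations are known [10].

**The closest works.** Sum-of-squares algorithms [11, 12, 13] tolerate any constant fraction of outliers, and Ivkov and Kothari [13] achieve exact recovery. They need no margin. In exchange, the authentic distribution must have low-degree certificates of anti-concentration or hypercontractivity. Our assumptions are incomparable with theirs: we need a margin, and we allow every absolutely continuous authentic distribution.

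The margin model and online random admission come from [1], but we use none of its results. Its algorithm divides the contribution of each admitted sample by its admission probability, which cancels the selection in expectation. Ours does not.

**Techniques.** Random tilts that form a martingale are a localization scheme in the sense of Eldan [14] and Chen and Eldan [15]. Entropy budgets for conditioning appear in correlation rounding [16] and in quantum de Finetti theorems [17]. Lemma 2 below combines Holevo's bound [18] with a Cramér–Rao argument. Finding a quadratic form of large variance from fourth moments is a standard step in robust covariance estimation [19].

Our contribution is to aim at the *relative* inequality
$$\mathrm{Var}(y^TBy)\le\rho\,\mathbb E\|By\|^2\qquad\text{for all symmetric }B.$$
We show that reaching it costs only $O(\rho^{-1}\log p)$ in relative entropy. We also show that it excludes outliers exactly, provided a constant fraction of the weight is authentic.

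## 3 The Algorithm

### 3.1 Problem Setup

All samples are normalized to unit length in $\mathbb R^p$. Let $L$ be the unknown $d$-dimensional subspace, let $Q$ be the orthogonal projector onto $L^\perp$, and let $r(y)=y^TQy$ be the squared distance from $y$ to $L$. Fix $\lambda,\Gamma_o\in[0,1)$ and write
$$\alpha=1-\lambda,\qquad\gamma=1-\Gamma_o .$$

**Definition 1** (Authentic samples and outliers). *A sample is an outlier if $r(y)\ge\gamma$. It is authentic if $r(y)\le\eta$, where $\eta\le\gamma/2$ is the noise level.*

The stream is drawn i.i.d. from an unknown distribution $\nu$. Every sample is either authentic or an outlier, and the set $\mathcal A$ of authentic points has $\nu(\mathcal A)\ge\alpha$. The algorithm knows $d$, $\alpha$ and $\gamma$.

**Definition 2** (Non-degeneracy). *For $\eta=0$, the authentic samples are in general position if every proper subspace of $L$ has probability zero. For any $\eta$, they are $(\beta,\sigma)$-spread if $\nu\{y\in\mathcal A:(x^Ty)^2<\sigma\}\le\beta$ for every unit vector $x\in L$.*

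For example, normalized samples $Ax$ are in general position whenever $A$ has rank $d$ and $x\in\mathbb R^d$ has a density.

We measure the error of a $d$-dimensional estimate $W$ by the largest principal angle $\angle(W,L)$. Its sine is the operator norm of the difference of the two projectors. The Expressed Variance used in [1, 2] is at least $1-\sin^2\angle(W,L)$.

Logarithms are natural. Running times count operations on real numbers, with eigendecomposition as a polynomial-cost primitive.

### 3.2 Online Localization Algorithm

The algorithm works inside a subspace $V$ of dimension $m$ that contains $L$ and all authentic samples. One may always take $V=\mathbb R^p$. Given an accuracy $\epsilon\in(0,1]$, set
$$\rho=\frac{\alpha\gamma}{20},\qquad K=\frac2\rho,\qquad \Phi_0=K(2+\log m),\qquad\Lambda=e^{8\Phi_0/\alpha},$$
$$\xi=\frac{\epsilon\alpha\rho}{16m},\qquad R=\Big\lceil\frac{256\,\Phi_0}{\alpha\xi}\Big\rceil,\qquad b=\Big\lceil\frac{128R^3\Lambda}{\alpha}\Big\rceil .$$
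Note that $\Lambda=(e^2m)^{320/(\alpha^2\gamma)}$ is polynomial in $m$.

---
**Algorithm 1** Online Localization

**Initialization:** $h(y)=1$ for $y\in V$, and $h(y)=0$ otherwise.

**for** $t=1,\dots,R$ **do**

1. Read $b$ samples and admit each sample $y$ with probability $h(y)/\Lambda$. Over the admitted samples, accumulate $\hat C=\frac\Lambda b\sum yy^T$ and $\hat F=\frac\Lambda b\sum y^{\otimes4}$.
2. Maximize $\hat G(B)=\langle\hat F,B\otimes B\rangle-\rho\operatorname{tr}(B^2\hat C)$ over symmetric matrices $B$ on $V$ with $\|B\|_F\le1$ and $\operatorname{tr}(B\hat C)=0$.
3. If the maximum is at most $\xi$, **return** $h$ and the span $W$ of the top $d$ eigenvectors of $\hat C$.
4. Otherwise let $B$ be a maximizer, draw a fair sign $\omega\in\{\pm1\}$, and set
$$h(y)\leftarrow\min\{\Lambda,\;h(y)(1+\omega\,y^TBy)\}.$$

**end for**

**Return** failure.

---

Step 2 is an eigenvalue problem of size at most $m^2$. The weight function $h$ is stored as the list of matrices $\omega B$. Working in coordinates of $V$, the algorithm therefore stores $O(m^4+Rm^2)$ numbers.

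The intuition is clearest without noise. The residual $r(y)$ is either $0$ or at least $\gamma$. If the admitted samples include a constant fraction of authentic ones, the variance of $r$ is therefore comparable to its mean $\mathbb E\|Qy\|^2$. This remains true however rare the outliers are, and it is what step 2 detects.

The matrix that step 2 finds may have nothing to do with $Q$. The tilt is still harmless on average, because its sign is random. It also makes progress, because on average it lowers the entropy of the covariance spectrum in proportion to its sampling cost.

## 4 Main Results

We begin with the noisy case.

**Theorem 1** (Noisy Case Performance). *Run Algorithm 1 with $V=\mathbb R^p$. Suppose that the authentic samples are $(\beta,\sigma)$-spread with $0<\sigma\le1$ and $\beta\le\alpha/(16\Lambda)$.*

1. *With probability at least $\alpha/16$, the algorithm returns $W$ with*
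$$\sin^2\angle(W,L)\le\frac{256(\eta+\epsilon)}{\alpha\sigma}.$$
2. *Suppose also that $\lambda=\frac12-\kappa$ with $\kappa>0$, that $\beta\le\kappa$, and that $\eta\le\epsilon=2^{-17}\alpha\gamma\sigma^2$. Make $O(\log(2/\delta))$ runs and hold a vote on $O(\kappa^{-2}\log(2/\delta))$ further samples. With probability at least $1-\delta$, the winner $W$ is such that the test $\operatorname{dist}(y,W)^2\le\gamma/4$ admits every authentic sample and rejects every outlier.*

**Remark 1.**

1. After part 2, any online PCA method can be run on the rest of the stream with all outliers removed.
2. If the projections $x^Ty$ of authentic samples have polynomially bounded densities, one can take $\sigma=1/\mathrm{poly}(p)$. The algorithm then runs in polynomial time and tolerates inverse-polynomial noise. We do not claim tolerance of a constant noise level.

Without noise, the parameter $\sigma$ disappears and the number of samples no longer depends on $p$. This is our main result.

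**Theorem 2** (Noiseless Case Performance). *Let $\eta=0$ and let the authentic samples be in general position. There is a one-pass algorithm that reads*
$$(2d/\alpha)^{O(1/(\alpha^2\gamma))}\log(2/\delta)$$
*samples and outputs $O(\alpha^{-1}\log(2/\delta))$ subspaces. With probability at least $1-\delta$, one of them equals $L$. If $\lambda=\frac12-\kappa$ with $\kappa>0$, then after $O(\kappa^{-2}\log(2/\delta))$ further samples it outputs $L$ alone.*

*For fixed $\alpha,\gamma,\delta$, both its storage and its amortized time per sample are $O(pd+d^4\log(2d))$.*

Randomness of the data is not essential, as the next theorem shows.

**Theorem 3** (Worst Case Performance). *Fix $\alpha$, $\gamma$ and any exponent*
$$k>1+\frac{\Gamma_o}{\alpha\gamma}.$$
*There are constants $c,C>0$ and deterministic algorithms that, given any $n$ unit vectors in $\mathbb R^p$, do the following. Call a subspace separated if it contains at least $\alpha n$ of the points and all other points have squared distance at least $\gamma$ from it.*

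1. *The first algorithm lists at most $n$ subsets of the points, each of size at least $c\,np^{-k}$. Every separated subspace, of any dimension, contains one of these subsets.*
2. *Let $L$ be a separated subspace of dimension $d$ in which any $d$ of the points are linearly independent. If $n\ge Cd^{k+1}$, the second algorithm outputs a list containing $L$. If also $(2\alpha-1)n\ge d$, it outputs $L$ alone.*

*The running times are polynomials in $n$ and $p$ whose degrees are absolute constants.*

**Remark 2.**

1. The 50% threshold for a unique answer is optimal, since the outliers can be a copy of the authentic distribution in an orthogonal subspace.
2. Theorem 3 can be applied to a uniform reservoir sample. This handles a stream in any fixed order, with storage independent of its length.

**Discussion on the assumptions.** Section 6 shows that the exponent in part 1 of Theorem 3 cannot be below $1+\Gamma_o/\gamma$ when $1/\gamma$ is an integer. That exponent is therefore within a factor $1/\alpha$ of optimal, and it is sharp as $\lambda\to0$. Section 6 also shows that, without a non-degeneracy condition, the problem is NP-hard despite the margin.

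## 5 Proof of The Results

The proof has three steps. Every tilt lowers a nonnegative potential on average. The potential starts at $O(K\log(2m))$, so there are few tilts and little weight is lost at the cap $\Lambda$. Finally, a tilt is available as long as outliers remain mixed with enough authentic samples. We state the lemmas here and prove them, and the theorems, in the supplementary material.

Write $\nu(g)=\int_V g\,d\nu$. For a bounded weight function $h\ge0$, let $\mathbb P_h$, $\mathbb E_h$ and $\mathrm{Var}_h$ refer to the probability measure $h\nu/\nu(h)$. Define
$$C_h=\nu(h\,yy^T),\qquad u_h(B)=\nu\big(h\,(y^TBy)^2\big),\qquad v_h(B)=\nu\big(h\,\|By\|^2\big),$$
and $G_h=u_h-\rho v_h$. The potential is
$$\Phi(h)=\nu(\psi(h))+K\,S(C_h),$$
where
$$\psi(x)=x\log x-x+1\ge0,\qquad S(C)=\operatorname{tr}(2C-C\log C).$$
The first term is the relative entropy of the reweighting. Up to a linear term, $S$ is the von Neumann entropy.

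Apart from textbook inequalities, we use one published result: relative entropy does not increase under a measurement. The unnormalized form follows from the usual one by scaling.

**Lemma 1** (Lindblad [20]). *Let $X,C\succeq0$ with $\operatorname{range}X\subseteq\operatorname{range}C$. In every orthonormal basis,*
$$\operatorname{tr}X(\log X-\log C)\ge\sum_jX_{jj}\log(X_{jj}/C_{jj}).$$

The next lemma is the main step. It holds for all $K,\rho>0$.

**Lemma 2** (Tilting). *Suppose that $u_h(B)>\rho v_h(B)$ and that $|y^TBy|\le\tau\le1$ wherever $h>0$. Let $h_\pm=h\,(1\pm y^TBy)$. Then*
$$\frac{\Phi(h_+)+\Phi(h_-)}2\le\Phi(h)-\Big(K\rho-1-\frac{\tau^2}2\Big)\frac{u_h(B)}2 .$$

We also need the range of the potential and the effect of the cap.

**Lemma 3** (Capping). *If $\nu(h)\le1$, then $S(C_h)\le2+\log m$. If $\nu(h)\le2$ and $0\le h'\le h$, then $0\le S(C_{h'})\le S(C_h)$, and*
$$\Phi(\min\{h,\Lambda\})\le\Phi(h)-\nu\big((h-\Lambda)_+\big)\log\Lambda .$$

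The margin enters the analysis of the tilts through the following lemma.

**Lemma 4** (Outliers create a tilt). *Let $a=\mathbb P_h(\mathcal A)$.*

1. *If $\rho=\alpha\gamma/20$ and $a\ge\alpha/2$, then for every real $z$,*
$$G_h(Q-zI)\ge\rho\,\nu(h)\,(\mathbb E_hr-2\eta).$$
2. *If $\eta=0$ and $0<a<1$, then $B=Q-(\mathbb E_hr)I$ satisfies $\operatorname{tr}(BC_h)=0$, $v_h(B)>0$ and*
$$\frac{u_h(B)}{v_h(B)}\ge\frac{a\gamma}{\Gamma_o+a\gamma}.$$

Together these lemmas describe one run of the algorithm.

**Lemma 5** (One run). *With probability at least $\alpha/16$, Algorithm 1 returns a weight function $h$ with*
$$\nu(h)\le2,\qquad\nu(h1_{\mathcal A})\ge\alpha/8,\qquad\mathbb E_hr\le2\eta+\epsilon,\qquad\|\hat C-C_h\|_F\le\epsilon .$$

## 6 Examples

We report no simulations, since the constants in Algorithm 1 are far from practical. Two examples show the limits of the results.

**Proposition 1** (The exponent). *Fix an integer $j\ge1$ and $\lambda\in(0,1)$, and let $\gamma=1/j$. For large $p$ there is a set of points in $\mathbb R^p$ with the following property. For every list of $N=\exp(p^{o(1)})$ subsets, some separated subspace contains no listed subset with more than a fraction $p^{-j+o(1)}$ of the points.*

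*Proof.* Take the normalized indicator vectors of all $j$-element subsets of $\{1,\dots,p\}$. For a set $D$ of $\ell=\lfloor\lambda p/j\rfloor$ coordinates, let $L_D$ be the subspace of vectors that vanish on $D$. At most a fraction $j\ell/p\le\lambda$ of the points lie outside $L_D$, and each has squared distance at least $1/j$ from it. So $L_D$ is separated.

Choose $D$ uniformly at random. A subset whose supports cover $w$ coordinates lies in $L_D$ with probability at most $e^{-w\ell/p}$. By a union bound, there is a $D$ for which every listed subset inside $L_D$ has $w\le(p/\ell)\log N$. Such a subset holds at most a fraction $(w/p)^j\le(\ell^{-1}\log N)^j$ of the points. ∎

The second example is a graph construction of the kind used in [7].

**Proposition 2** (Degenerate data). *Let $\gamma=1/2$ and fix $\lambda\in(0,1)$. Given points that have a separated $d$-dimensional subspace $L$, it is NP-hard to find a $d$-dimensional subspace containing at least as many points as $L$.*

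*Proof.* Given a graph with edge set $E$, take the vector $(e_i-e_j)/\sqrt2$ for each edge $ij$. Add $N=\lfloor|E|/\lambda\rfloor+1$ copies of a new basis vector $e_0$. If the graph has a $d$-clique, its edges and $e_0$ span a separated $d$-dimensional subspace containing $N+\binom d2$ points.

Conversely, a $d$-dimensional subspace with that many points contains $e_0$, so its edge vectors have rank at most $d-1$. If these edges form connected components of sizes $n_i$, then $\sum(n_i-1)\le d-1$. They number at most $\sum\binom{n_i}2\le\binom d2$, with equality only for a $d$-clique. ∎

## 7 Conclusions

The margin condition of [1] suffices for exact online subspace recovery in polynomial time, up to the optimal breakdown point, for every authentic distribution in general position. Three questions remain open. Can the storage be reduced to $\tilde O(pd)$? Which distributions allow a constant noise level? Must the sample exponent of every efficient algorithm grow with $1/\gamma$? Proposition 1 answers the last question only for methods that list outlier-free subsets as in Theorem 3.

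# Supplementary Material

## A Proof of Lemma 2

Write $f=y^TBy$, $u=u_h(B)$ and $v=v_h(B)$. Since $0<u\le v$, we have $v>0$. For $|x|\le1$, let
$$\varphi(x)=\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}2=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)} .$$
The coefficients sum to $\log2<3/4$, so $x^2/2\le\varphi(x)\le x^2/2+x^4/4$.

*The cost.* Direct expansion gives $\frac12[\psi(h_+)+\psi(h_-)]-\psi(h)=h\varphi(f)$. Hence the first term of $\Phi$ rises on average by at most $(1+\tau^2/2)\,u/2$.

*The gain.* Put $C=C_h$ and $\Delta=\nu(hf\,yy^T)$. The matrices $C_\pm=C\pm\Delta=C_{h_\pm}$ satisfy $0\preceq C_\pm\preceq2C$. Work in an eigenbasis of $B$, with eigenvalues $\mu_j$. Omit the indices with $C_{jj}=0$, for which also $\Delta_{jj}=0$. Lemma 1 gives
$$S(C)-\frac{S(C_+)+S(C_-)}2=\frac12\sum_\pm\operatorname{tr}C_\pm(\log C_\pm-\log C)\ge\sum_jC_{jj}\,\varphi\Big(\frac{\Delta_{jj}}{C_{jj}}\Big)\ge\frac12\sum_j\frac{\Delta_{jj}^2}{C_{jj}} .$$

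In this basis,
$$u=\operatorname{tr}(B\Delta)=\sum_j\mu_j\Delta_{jj},\qquad v=\operatorname{tr}(B^2C)=\sum_j\mu_j^2C_{jj}.$$
By Cauchy–Schwarz, $\sum_j\Delta_{jj}^2/C_{jj}\ge u^2/v\ge\rho u$. So the second term of $\Phi$ falls on average by at least $K\rho u/2$. ∎

## B Proof of Lemma 3

The function $x\mapsto2x-x\log x$ is concave, nonnegative and increasing on $[0,2]$. Since $\operatorname{tr}C_h=\nu(h)$, Jensen's inequality over the $m$ eigenvalues gives the first claim.

If $h'\le h$ and $\nu(h)\le2$, then $C_{h'}\preceq C_h\preceq2I$. Each ordered eigenvalue of $C_{h'}$ is at most the corresponding eigenvalue of $C_h$, which gives the second claim.

Finally, $\psi'(x)=\log x$, so $\psi(h)-\psi(\min\{h,\Lambda\})\ge(h-\Lambda)_+\log\Lambda$. Together with the second claim, this proves the last inequality. ∎

## C Proof of Lemma 4

For $B=Q-zI$ and a unit vector $y$,
$$y^TBy=r-z,\qquad\|By\|^2=r-2zr+z^2\le(r-z)^2+r.\tag{1}$$

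*Part 1.* By (1),
$$G_h(B)/\nu(h)\ge(1-\rho)\mathrm{Var}_hr-\rho\,\mathbb E_hr .$$
Let $\mathcal O$ be the set of outliers, and let $y,y'$ be independent with law $\mathbb P_h$. If $y\in\mathcal O$ and $y'\in\mathcal A$, then $(r(y)-r(y'))^2\ge r(y)^2/4\ge\gamma r(y)/4$. Counting both orders of the pair,
$$\mathrm{Var}_hr=\tfrac12\mathbb E\,(r(y)-r(y'))^2\ge\frac{a\gamma}4\,\mathbb E_h[r1_{\mathcal O}]\ge\frac{5\rho}2\,\mathbb E_h[r1_{\mathcal O}].$$
Since $\rho\le1/20$, it follows that
$$(1-\rho)\mathrm{Var}_hr\ge2\rho\,\mathbb E_h[r1_{\mathcal O}]\ge2\rho(\mathbb E_hr-\eta),$$
which proves the claim.

*Part 2.* Let $q=\mathbb E_hr$, so that $\gamma(1-a)\le q\le1-a$. By (1), $\operatorname{tr}(BC_h)=0$ and
$$u_h(B)=\nu(h)\mathrm{Var}_hr,\qquad v_h(B)=\nu(h)\,q(1-q)>0.$$
Since $r$ vanishes on $\mathcal A$, Cauchy–Schwarz gives $\mathbb E_hr^2\ge q^2/(1-a)$. Hence $\mathrm{Var}_hr\ge aq^2/(1-a)$, and
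$$\frac{u_h(B)}{v_h(B)}\ge\frac{aq}{(1-a)(1-q)}\ge\frac{a\gamma}{1-\gamma(1-a)}=\frac{a\gamma}{\Gamma_o+a\gamma}.\qquad∎$$

## D Proof of Lemma 5

Let $h_t$ be the weight function in round $t$. Put $\theta=1/R$, so that $\theta\le\xi/4\le\epsilon$. Call a round *accurate* if $\hat C$ and $\hat F$ are within $\theta$, in Frobenius norm, of their conditional means $C_{h_t}$ and $\nu(h_t\,y^{\otimes4})$. In an accurate round, every symmetric $B$ satisfies
$$|\hat G(B)-G_{h_t}(B)|\le2\theta\|B\|_F^2\le\tfrac\xi2\|B\|_F^2.\tag{2}$$

Let $N\le R$ be the largest number such that rounds $1,\dots,N$ are all accurate and all reach step 4. Put $h=h_{N+1}$. The event $\{N\ge t\}$ is determined before the sign of round $t$ is drawn.

*Total weight.* In a round $t\le N$, the tilt changes the total weight by
$$|\operatorname{tr}(BC_{h_t})|=|\operatorname{tr}B(C_{h_t}-\hat C)|\le\theta .$$
Capping only lowers it. So, up to and including $h$, the total weight before and after each cap is at most $1+R\theta=2$.

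*Accuracy.* Suppose $N\ge t-1$. Each of $\hat C$ and $\hat F$ in round $t$ is an average of $b$ independent terms with mean squared norm $\Lambda\nu(h_t)\le2\Lambda$. By Chebyshev's inequality, the round is inaccurate with probability at most $4\Lambda/(b\theta^2)\le\alpha/(32R)$. Summing over $t$,
$$\Pr(N<R\text{ and round }N+1\text{ is inaccurate})\le\alpha/32.\tag{3}$$

*The potential.* In a round $t\le N$, inequality (2) gives $u_{h_t}(B)\ge G_{h_t}(B)\ge\xi/2$. Apply Lemma 2 with $\tau=1$ and $K\rho=2$. The tilt lowers $\Phi$ by at least $\xi/8$ in conditional expectation.

Let $M$ be the total weight removed by capping in rounds $1,\dots,N$. By Lemma 3, $\Phi(h_1)\le\Phi_0$ and
$$0\le\mathbb E\,\Phi(h)\le\Phi_0-\tfrac\xi8\,\mathbb EN-\mathbb EM\cdot\log\Lambda .$$
Therefore
$$\Pr(N=R)\le\frac{8\Phi_0}{\xi R}\le\frac\alpha{32},\qquad\mathbb EM\le\frac{\Phi_0}{\log\Lambda}=\frac\alpha8.\tag{4}$$

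*Authentic weight.* Consider the linear functional $X(g)=\nu(g1_{\mathcal A})-\frac\alpha2\nu(g)$. Initially $X(h_1)\ge\alpha/2$. A tilt with a fair sign preserves $X$ in expectation, and capping lowers $X$ by at most the weight removed. Thus $\mathbb EX(h)\ge3\alpha/8$. Since $X(h)\le2$,
$$\Pr\big(X(h)\ge\alpha/8\big)\ge\alpha/8 .$$

Combine this with (3) and (4). With probability at least $\alpha/16$, we have $X(h)\ge\alpha/8$ and the algorithm returns $h$ in an accurate round. On this event, $\nu(h)\ge\nu(h1_{\mathcal A})\ge\alpha/8$ and $\mathbb P_h(\mathcal A)\ge\alpha/2$.

*The residual.* Since $L\subseteq V$, the projector $Q$ restricts to a projector on $V$. Choose $z\in[0,1]$ such that $B=Q-zI$ satisfies $\operatorname{tr}(B\hat C)=0$. Then $\|B\|_F^2\le m$, and the stopping rule gives $\hat G(B)\le\xi m$. By Lemma 4 and (2),
$$\rho\,\nu(h)(\mathbb E_hr-2\eta)\le G_h(B)\le2\xi m=\rho\epsilon\alpha/8\le\rho\epsilon\,\nu(h).$$
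Hence $\mathbb E_hr\le2\eta+\epsilon$. ∎

## E Proof of Theorem 1

*Part 1.* Work on the event of Lemma 5, and put $C=C_h$ and $P=I-Q$. Since $h\le\Lambda$, every unit vector $x\in L$ satisfies
$$x^TCx\ge\sigma(\alpha/8-\Lambda\beta)\ge\sigma\alpha/16 .$$
Also $\operatorname{tr}(QC)=\nu(h)\,\mathbb E_hr\le4\eta+2\epsilon$.

By the Courant–Fischer theorem applied to $L^\perp$, the $(d+1)$-th largest eigenvalue of $\hat C$ is at most $\operatorname{tr}(QC)+\epsilon$. So every unit vector $w\perp W$ has $w^TCw\le\operatorname{tr}(QC)+2\epsilon$. Therefore
$$\frac{\sigma\alpha}{16}\|Pw\|^2\le(Pw)^TC(Pw)\le2w^TCw+2(Qw)^TC(Qw)\le4\operatorname{tr}(QC)+4\epsilon\le16(\eta+\epsilon).$$
The maximum of $\|Pw\|$ over such $w$ is $\sin\angle(W,L)$, which proves part 1.

*Part 2.* Let $s^2=512\epsilon/(\alpha\sigma)=\gamma\sigma/256$, and note that $\sqrt\eta\le s$. With probability at least $1-\delta/2$, one of the runs returns a candidate whose angle with $L$ has sine at most $s$. Every authentic sample is within distance $2s$ of that candidate.

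In the vote, choose the candidate $W$ that has the most fresh samples within distance $2s$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all these frequencies are within $\kappa/4$ of their means. The authentic points within $2s$ of $W$ then have probability at least $\alpha-\kappa/2-\lambda=3\kappa/2>\beta$.

Let $w\perp W$ be a unit vector. By the spread condition, one of those points $y$ satisfies $|(Pw)^Ty|\ge\sqrt\sigma\|Pw\|$. On the other hand,
$$|(Pw)^Ty|\le|w^Ty|+\|Qy\|\le3s .$$
Thus $\sin\angle(W,L)\le3s/\sqrt\sigma=3\sqrt\gamma/16$. Authentic samples are therefore within $\sqrt\gamma/4$ of $W$, and outliers are at distance at least $13\sqrt\gamma/16$. ∎

## F Proof of Theorem 2

One trial has three stages.

1. Let $V$ be the span of the next $\lceil2d/\alpha\rceil$ samples. Abandon the trial if $\dim V<d$.
2. Run Algorithm 1 in $V$ with $\epsilon=\gamma/(2d)$.
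3. Read $b$ more samples, admitting each with probability $h(y)/\Lambda$ for the returned $h$. If at least $d$ are admitted and the first $d$ are linearly independent, record their span.

The expected wait for $d$ authentic samples is at most $d/\alpha$, and almost surely they span $L$. By Markov's inequality, $L\subseteq V$ with probability at least $1/2$. Given this, the event of Lemma 5 has probability at least $\alpha/16$.

On that event, the number of samples admitted in stage 3 is binomial with mean $b\nu(h)/\Lambda\ge16R^3\ge16d$. By Chebyshev's inequality, it is at least $d$ with probability at least $1/2$.

Given their number, the admitted samples are i.i.d. with law $\mathbb P_h$. Each is an outlier with probability at most $\mathbb E_hr/\gamma\le1/(2d)$. So the first $d$ are all authentic with probability at least $1/2$. They then span $L$ almost surely, because $\mathbb P_h$ is absolutely continuous with respect to $\nu$.

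A trial therefore records $L$ with probability at least $\alpha/128$. Among $\lceil128\alpha^{-1}\log(2/\delta)\rceil$ trials, one does so with probability at least $1-\delta/2$.

Suppose $\lambda=\frac12-\kappa$. Then $L$ has probability at least $\frac12+\kappa$. Any other $d$-dimensional subspace meets $L$ in a proper subspace, so it has probability at most $\frac12-\kappa$. By Hoeffding's inequality, the candidate containing the most fresh samples is $L$, except with additional probability $\delta/2$.

A trial reads at most $\lceil2d/\alpha\rceil+(R+1)b=(2d/\alpha)^{O(1/(\alpha^2\gamma))}$ samples. For fixed $\alpha$ and $\gamma$, we have $m=O(d)$ and $R=O(d^2\log(2d))$. The storage and the work per sample are $O(pm+Rm^2+m^4)$. Each eigenvalue problem costs $O(m^6)$, which is spread over $b\ge R^3\ge(md)^3$ samples. ∎

## G Proof of Theorem 3

Let $\nu$ be uniform on the $n$ indices, and let $V=\mathbb R^p$. For $\tau\in(0,1/2)$, set
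$$\alpha'=(1-\tau)\alpha,\qquad\rho=(1-\tau)\frac{\alpha'\gamma}{\Gamma_o+\alpha'\gamma},\qquad K=\frac{1+\tau}\rho .$$
As $\tau\to0$, $K$ tends to $1+\Gamma_o/(\alpha\gamma)$. Fix $\tau$ so that $K/(1-\tau)\le k$.

*Local search.* Given $g\in[0,1]^n$ with $\nu(g)\ge\tau\alpha$, start from $h=g/\nu(g)$ and repeat the following steps.

1. Set to zero every entry of $h$ that is below $\tau$.
2. Look for a symmetric $B$ with $\operatorname{tr}(BC_h)=0$ and $G_h(B)>0$. This is an eigenvalue problem. If there is no such $B$, stop.
3. Scale $B$ so that $\max_{i:h_i>0}|y_i^TBy_i|=\tau$. Replace $h$ by whichever of $h\,(1\pm y^TBy)$ has the smaller potential.

Tilts preserve $\nu(h)$ and the support of $h$. Each index is zeroed at most once. Doing so loses at most $\tau/n$ of weight and, by Lemma 3, raises $\Phi$ by at most $\psi(0)/n=1/n$. Hence $1-\tau\le\nu(h)\le1$ throughout. The initial potential plus all increases is at most
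$$\Phi_1=\log\frac1{\tau\alpha}+K(2+\log p)+1 .$$

Each tilt has $u_h(B)\ge\tau^3/n$, so by Lemma 2 it lowers $\Phi$ by at least $\tau^4/(4n)$. Since $\Phi\ge0$, the search stops after at most $4n\Phi_1/\tau^4$ tilts.

The final $h$ has two properties.

- **Its support is large.** Let $Z$ be the support and $\pi=\nu(h)$. By Jensen's inequality,
$$\Phi_1\ge\nu(h\log h)\ge\pi\log(\pi n/|Z|).$$
So $|Z|\ge\frac n2e^{-\Phi_1/(1-\tau)}\ge c\,np^{-k}$.
- **For every separated $L$, either $Z\subseteq L$ or $\mathbb P_h(L)<\alpha'$.** Otherwise $\alpha'\le\mathbb P_h(L)<1$. Part 2 of Lemma 4 then gives a matrix $B$ with $\operatorname{tr}(BC_h)=0$ and $G_h(B)>0$, so the search would not have stopped.

*Part 1.* Start with $g\equiv1$. While $\nu(g)\ge\tau\alpha$, run the local search, list $Z$, and subtract from $g$ the largest multiple of $h$ that keeps $g\ge0$. The support of $h$ lies in that of $g$, so each iteration zeroes a new entry of $g$. The loop therefore ends after at most $n$ iterations.

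Suppose that a separated subspace $L$ contained no listed set. At most an $\alpha'$ fraction of all the weight subtracted would then come from $L$. So $\nu(g1_L)\ge\alpha-\alpha'=\tau\alpha$ would hold at all times, and the loop would never end. This contradiction proves part 1.

*Part 2.* Let $m=\lceil2d/\alpha\rceil$, and take $C$ large enough that $n\ge m$. Split the points into at most $2n/m$ blocks of size at most $m$. Some block contains at least $\alpha m/2\ge d$ points of $L$, so its span contains $L$.

For each block, apply part 1 to the points lying in its span, working in that span. Output the spans of the listed sets that have dimension $d$. For a block whose span contains $L$, the subspace $L$ is still separated. So some listed set lies in $L$ and has at least $c\,\alpha n\,m^{-k}$ points. For large $C$ this number is at least $d$, and the set spans $L$.

Finally, any other $d$-dimensional subspace contains at most $d-1+\lambda n$ points. This is less than $\alpha n$ when $(2\alpha-1)n\ge d$. In that case $L$ is the listed subspace with the most points. ∎
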